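# The Optimal Shrinkage Degree in $L_2$-Re-scale Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Re-scale boosting (RBoosting) multiplies the current ensemble by $1-\alpha_j$ before adding a weak learner. Its squared error after $k$ steps is known to be $O(1/k)$, whether the shrinkage degree $\alpha_j$ is prescribed or fitted. We show that on smooth problems the shrinkage degree determines the exponent of convergence, and we find an optimal choice.

Smoothness is measured by an index $p\ge1$, which is finite for stumps, trees and shallow ReLU networks with smooth targets. The exact worst-case error is of order $k^{-1}$ for the data-driven shrinkage degree and $k^{-1-1/(p+1)}$ for the parameterized degree $2/(j+u)$. Switching the re-scaling off after $k/2$ steps improves this to $k^{-1-1/p}$, without knowledge of $p$. No choice of shrinkage degrees and step-size factors in $[0,1]$ does better, even if it is made with full knowledge of the problem. The improved rate persists on noisy samples. For the concrete weak learners above, the data-driven rule fails to gain any power of $k$ on every smooth target that is not affine.

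## I. Introduction

Boosting builds a regression estimate by repeatedly fitting a weak learner to the residual [1]. For targets in the convex hull of the weak learners, the squared error of $L_2$-Boosting can decay as slowly as $k^{-0.37}$ [2]. Re-scaling the ensemble before each step restores the rate $1/k$. This goes back to Jones [3] and Barron [4], and was developed in [5]–[8].

Xu, Lin, Wang and Xu [9] asked how the amount of re-scaling, called the shrinkage degree, should be chosen. They compared the parameterized choice $\alpha_j=2/(j+u)$ with a data-driven choice made by a two-dimensional line search (DDRBoosting). Their experiments favored the former, but their general bounds for the two have the same order.

The rate $1/k$ cannot be improved for arbitrary dictionaries, so a finer comparison must use properties of the weak learners. Faster rates are known for the orthogonal greedy algorithm [10], [11], which refits all coefficients at every step. For the related Frank–Wolfe method, prescribed steps were observed to beat line search in kernel herding [12]. Such acceleration has been proved under geometric conditions on the constraint set and for a particular one-dimensional kernel [13]; see also [14]. These results do not cover RBoosting with trees or neurons and signed coefficients.

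We determine the exact rates of both proposals in [9] on a class of smooth problems that contains these weak learners. Neither proposal is optimal. The optimal rate is attained by re-scaling during the first half of the run and not at all during the second.

The upper bounds rest on one observation. Suppose a smoothing operator maps each weak learner to an average of weak learners. Then a greedy learner correlates with the residual at least as well as its smoothed version does. Consequently, a greedy step increases the rough part of the residual only at second order.

This is a discrete form of an invariance argument from the regularity theory of monotone evolution equations [15]. Our lower bound for individual targets adapts the summability argument of Canon and Cullum [16]. Removing shrinkage in a second stage is reminiscent of the relaxed Lasso [17].

Section II describes the algorithms, and Section III states the main results. Section IV applies them to trees and shallow networks. Section V contains the proofs, and Section VI concludes.

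## II. $L_2$-RBoosting and Three Choices of the Shrinkage Degree

Let $(X,Y)$ have law $\rho$ and regression function $f=\mathbf E(Y\mid X)$. The excess risk of an estimate $h$ is $\|f-h\|^2$, where the norm and inner product are those of $L^2(\rho_X)$.

Let $S=-S$ be a compact set of weak learners of norm one, with closed span $H$ and closed convex hull $B_1$. Let $\|\cdot\|_{\mathcal L_1}$ be the gauge of $B_1$. Put $\|r\|_*=\max_{g\in S}\langle r,g\rangle$, so that
$$
|\langle r,v\rangle|\le\|r\|_*\|v\|_{\mathcal L_1}.
$$
We write $r_j=f-f_j$ for the residual. We work with population inner products, except in Section III-C.

**Algorithm 1 (RBoosting).** Set $f_0=0$. For $j=1,\dots,k$:

1. Form the shrinkage residual $s_j=f-(1-\alpha_j)f_{j-1}$.
2. Choose $g_j\in\arg\max_{g\in S}\langle s_j,g\rangle$.
3. Set $f_j=(1-\alpha_j)f_{j-1}+\beta_jg_j$, where $\beta_j=\nu_j\langle s_j,g_j\rangle$.

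Unless stated otherwise $\nu_j=1$, which is exact line search. Taking $\alpha_j=0$ and $\nu_j\in[0,1]$ gives $L_2$-Boosting and its variants with a reduced or truncated step.

Fix an integer $u\ge1$. The *parameterized schedule* is $\alpha_j=2/(j+u)$. The *switch-off schedule* is
$$
\alpha_j=\begin{cases}2/(j+u),& j\le\lceil k/2\rceil,\\ 0,& j>\lceil k/2\rceil.\end{cases}
$$
The third choice fits the shrinkage degree.

**Algorithm 2 (DDRBoosting).** Set $f_0=0$. For $j=1,\dots,k$, choose $g_j\in\arg\max_{g\in S}\langle r_{j-1},g\rangle$, and let $f_j$ be the orthogonal projection of $f$ onto $\operatorname{span}\{f_{j-1},g_j\}$.

**Remark 2.1.** Algorithm 1 selects by the shrinkage residual, as in [5], [7]. The version in [8], [9] selects by $r_{j-1}$. Proposition 3.6 treats that version.

**Remark 2.2.** If $f\in B_1$, Algorithm 2 satisfies $\|r_j\|^2=\langle r_j,f\rangle\le\|r_j\|_*$ and $\|r_{j+1}\|^2\le\|r_j\|^2-\|r_j\|_*^2$. This gives the known bound $\|r_k\|^2\le1/(k+1)$.

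## III. Theoretical Behaviors

### A. The optimal shrinkage degree

**Definition 3.1.** Let $p,A\ge1$. A problem $(S,f)$ belongs to $\mathcal C(p,A)$ if $f\in B_1$ and the following holds. For each $\varepsilon\in(0,1]$ there is a self-adjoint operator $0\le P_\varepsilon\le I$ on $H$ such that $P_\varepsilon S\subset B_1$ and

- (a) $\langle g,g-P_\varepsilon g\rangle\le A\varepsilon$ for all $g\in S$;
- (b) $\|f-P_\varepsilon f\|_{\mathcal L_1}\le A\varepsilon$;
- (c) $\langle r,P_\varepsilon r\rangle\le A\varepsilon^{-p}\|r\|_*^2$ for all $r\in H$.

Conditions (a) and (b) say that smoothing changes the learners and the target only slightly. Condition (c) says that some weak learner detects every smooth residual. For trees, $P_\varepsilon$ randomly perturbs the split points. For neurons, it randomly perturbs the weights. These operators appear only in the analysis.

**Theorem 3.2.** Let $(S,f)\in\mathcal C(p,A)$ and $k\ge2$. Algorithm 1 satisfies
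$$
\|f-f_k\|^2\le
\begin{cases}
Ck^{-1-1/(p+1)}&\text{with the parameterized schedule},\\
Ck^{-1-1/p}&\text{with the switch-off schedule}.
\end{cases}
$$
In both cases the absolute coefficients of $f_k$ sum to at most $C$. The constant depends only on $p$, $A$ and $u$.

Re-scaling erases the rough errors left by the large early steps. However, restoring the shrunk signal can occupy every later step, hiding components whose correlation with the weak learners is below $1/k$. Switching off exposes these components, and the remaining steps are too small to restore the rough errors.

The next theorem shows that nothing more can be gained.

**Theorem 3.3.** For every $p\ge1$ and $k\ge2$ there is a problem in $\mathcal C(p,13)$ on which every run of Algorithm 1, with arbitrary $\alpha_j,\nu_j\in[0,1]$, satisfies
$$
\|f-f_k\|^2\ge\frac{1}{34560}\,k^{-1-1/p}.
$$

The problem is chosen before the parameters. The bound therefore covers adaptive and randomized rules, and any tuning by validation.

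### B. Parameterized versus data-driven shrinkage degrees

**Theorem 3.4.** There is an absolute constant $c>0$ such that the following hold for all $p\ge1$ and $k\ge2$.

1. For every $u$, even one depending on $k$, some problem in $\mathcal C(p,13)$ gives the parameterized schedule a squared error of at least $ck^{-1-1/(p+1)}$.
2. Some problem in $\mathcal C(p,13)$ gives DDRBoosting a squared error of at least $c/k$.

Thus, for $A\ge13$, the exact exponents on $\mathcal C(p,A)$ are
$$
\underbrace{1}_{\text{data-driven}}\ <\ \underbrace{1+\frac1{p+1}}_{\text{parameterized}}\ <\ \underbrace{1+\frac1p}_{\text{switch-off, optimal}}.
$$

The weakness of the data-driven rule is not confined to worst cases. Call $f$ *diffuse* if it cannot be written as $\sum_ia_ig_i$ with $g_i\in S$ and $\sum_i|a_i|<\infty$.

**Theorem 3.5.** Let $f$ be diffuse. Let $f_0=0$ and $f_j=(1-\alpha_j)f_{j-1}+\beta_jg_j$, with arbitrary real $\alpha_j,\beta_j$ and arbitrary $g_j\in S$. Suppose that, for some $\kappa>0$ and all $j$,
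$$
\|r_j\|^2\le\|r_{j-1}\|^2-\kappa\|f_j-f_{j-1}\|^2.\tag{3.1}
$$
Then $\limsup_{k\to\infty}k(\log k)^3\|f-f_k\|^2=\infty$.

Both DDRBoosting and $L_2$-Boosting satisfy (3.1) with $\kappa=1$.

We can also compare the two selection rules, a question raised in [9].

**Proposition 3.6.** In Algorithm 1, select $g_j\in\arg\max_{g\in S}\langle r_{j-1},g\rangle$ instead.

1. For fixed $u$ and all large $k$, there is a problem in $\mathcal C(1,13)$ and a run with the parameterized schedule such that $\|f-f_k\|^2\ge c/k$.
2. If the step is replaced by $\beta_j=\max\{0,\langle s_j,g_j\rangle\}$, then Theorem 3.2 holds.

### C. Learning from samples

Given $m$ independent observations, run Algorithm 1 with $\langle s_j,g\rangle$ replaced by
$$
\frac1m\sum_{i=1}^m\big(y_i-(1-\alpha_j)f_{j-1}(x_i)\big)g(x_i).\tag{3.2}
$$
We assume the usual measurability conditions and that the maxima are attained.

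**Theorem 3.7.** Let $(S,f)\in\mathcal C(p,A)$, with $|Y|\le M$ and $|g|\le M$ for all $g\in S$. Suppose that each $P_\varepsilon g$ is, pointwise, an average of elements of $S$. Suppose also that $S$ and every $P_\varepsilon S$ have $\delta$-covering numbers at most $(V/\delta)^V$ in $L^2$ of every probability measure, for $0<\delta\le1$.

There are constants $c,C>0$, depending only on $p,A,u,M,V$, with the following property. If $0<t<1/2$ and
$$
2\le k\le c\left(\frac m{\log(m/t)}\right)^{p/(2p+1)},
$$
then the switch-off schedule gives $\|f-f_k\|^2\le Ck^{-1-1/p}$ with probability at least $1-t$.

The largest admissible $k$ gives excess risk of order $(m^{-1}\log m)^{(p+1)/(2p+1)}$. This is polynomially below $m^{-1/2}$ and uses polynomially fewer than $\sqrt m$ weak learners. The theorem concerns the risk attained with a given number of learners; we do not claim that this statistical rate is minimax.

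## IV. Trees and Shallow Networks

*Trees.* Let $X$ be uniform on $[0,1]^d$ and let $1\le J\le d$. The weak learners are the trees $\pm g_{I,\theta}$, where
$$
g_{I,\theta}(x)=\prod_{i\in I}\operatorname{sign}(x_i-\theta_i),\qquad |I|\le J,\quad\theta\in[0,1]^I.
$$
Stumps correspond to $J=1$. The target class $\mathcal F$ consists of the functions
$$
f=\sum_{|I|\le J}\int g_{I,\theta}\,\varphi_I(\theta)\,d\theta,\qquad\sum_I\big(\|\varphi_I\|_\infty+\operatorname{Lip}\varphi_I\big)\le1.
$$
It contains a positive multiple of every sum of $C^{J+1}$ functions of $J$ variables. To see this, apply in each variable the identity
$$
v(x)=\tfrac12\big(v(0)+v(1)\big)+\tfrac12\int_0^1\operatorname{sign}(x-\theta)\,dv(\theta).\tag{4.1}
$$

*Networks.* Let $X$ be uniform on $\mathbb S^{d-1}$, $d\ge2$, and let $d\theta$ be the uniform probability measure. The weak learners are $\pm1$ and $\pm g_\theta$, $\theta\in\mathbb S^{d-1}$. We take either $g_\theta(x)=\operatorname{sign}(\theta\cdot x)$ and $\sigma=1$, or $g_\theta(x)=\sqrt{2d}\,(\theta\cdot x)_+$ and $\sigma=2$. The class $\mathcal F$ consists of the functions
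$$
f=\varphi_0+\int g_\theta\,\varphi(\theta)\,d\theta,\qquad|\varphi_0|+\|\varphi\|_{W^{\sigma,1}}\le1.
$$

**Theorem 4.1.** Let $p=2J$ for trees, $p=d$ for sign neurons, and $p=(d+2)/2$ for ReLU neurons.

1. There is an $A$ such that $(S,f)\in\mathcal C(p,A)$ for all $f\in\mathcal F$. The conditions on $S$ and $P_\varepsilon$ in Theorem 3.7 also hold.
2. Every $f\in\mathcal F$ that is not affine is diffuse.
3. For fixed $u$, the worst-case squared error of the parameterized schedule on $\mathcal F$ has exact order $k^{-1-1/(p+1)}$.
4. For all large $k$, some $f\in\mathcal F$ gives a squared error of at least $ck^{-1-2/p}$ for all $\alpha_j,\nu_j\in[0,1]$.

For trees with $J=d$, membership in $\mathcal C(p,A)$ and assertion 2 remain true for every smooth, strictly positive input density on the cube. The constant $A$ then depends on the density.

The resulting exponents of the worst-case squared error on $\mathcal F$ are as follows.

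| Weak learners | Data-driven (exact) | Parameterized (exact) | Switch-off (at least) |
|---|---|---|---|
| Stumps | $1$ | $4/3$ | $3/2$ |
| Trees of depth $J$ | $1$ | $1+\frac1{2J+1}$ | $1+\frac1{2J}$ |
| Sign neurons | $1$ | $1+\frac1{d+1}$ | $1+\frac1d$ |
| ReLU neurons | $1$ | $1+\frac2{d+4}$ | $1+\frac2{d+2}$ |

For sign neurons, the entropy bound for the orthogonal greedy algorithm [10] has exponent $1+1/(d-1)$. The switch-off schedule comes close to this without refitting any coefficient.

## V. Proofs

### A. Upper bounds

Write $Q_\varepsilon=I-P_\varepsilon$ and $q_\varepsilon(r)=\langle r,Q_\varepsilon r\rangle$. Since $P_\varepsilon S\subset B_1$,
$$
g\in\arg\max_{g'\in S}\langle r,g'\rangle\quad\Longrightarrow\quad\langle r,Q_\varepsilon g\rangle\ge0.\tag{5.1}
$$
Condition (c) gives
$$
\|r\|^2\le q_\varepsilon(r)+A\varepsilon^{-p}\|r\|_*^2.\tag{5.2}
$$

We allow inexact steps, so that one argument covers all the upper bounds. Let $n\le k\le2n$. Set $\alpha_j=2/(j+u)$ for $j\le n$ and $\alpha_j=0$ afterwards. Put
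$$
\varepsilon_*=n^{-1/p},\qquad
\eta_j=\begin{cases}2\alpha_j,&j\le n,\\ \alpha_n\sqrt{\varepsilon_*},&j>n.\end{cases}
$$
Call the step $r_j=s_j-\beta_jg_j$ *accurate* if $\beta_j\ge0$ and
$$
|\beta_j-\langle s_j,g_j\rangle|\le\eta_j,\qquad
\|s_j\|_*\le\beta_j+\eta_j,\qquad
\langle s_j,Q_\varepsilon g_j\rangle\ge-A\varepsilon\,\alpha_{\min(j,n)}.\tag{5.3}
$$
Throughout this subsection, $\varepsilon$ ranges over the powers of two in $[\varepsilon_*,1]$. The coefficient sum $\ell_j$ of $f_j$ is defined by $\ell_0=0$ and $\ell_j=(1-\alpha_j)\ell_{j-1}+\beta_j$.

**Lemma 5.1.** If steps $1,\dots,j$ are accurate, then
$$
\|r_j\|^2\le C_0/j,\qquad q_\varepsilon(r_j)\le C_0\varepsilon/j,\qquad\ell_j\le C_0,
$$
where $C_0$ depends only on $A$ and $u$.

*Proof.* Let $j\le n$. Squaring $(1-\alpha_j)r_{j-1}=s_j-\alpha_jf$ gives
$$
\|s_j\|^2\le(1-\alpha_j)^2\|r_{j-1}\|^2+2\alpha_j\|s_j\|_*.
$$
Also, $\|r_j\|^2\le\|s_j\|^2-\beta_j^2+2\beta_j\eta_j$. Using (5.3) and $6\alpha\beta\le18\alpha^2+\beta^2/2$, we obtain
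$$
\|r_j\|^2\le(1-\alpha_j)^2\|r_{j-1}\|^2+22\alpha_j^2-\tfrac12\beta_j^2.\tag{5.4}
$$
The same expansions for $q_\varepsilon$, together with (a), (b) and (5.3), give
$$
\begin{aligned}
q_\varepsilon(r_j)&\le(1-\alpha_j)^2q_\varepsilon(r_{j-1})+2\alpha_j\langle s_j,Q_\varepsilon f\rangle-2\beta_j\langle s_j,Q_\varepsilon g_j\rangle+A\varepsilon\beta_j^2\\
&\le(1-\alpha_j)^2q_\varepsilon(r_{j-1})+A\varepsilon(\beta_j+2\alpha_j)^2.
\end{aligned}\tag{5.5}
$$

Let $w_j=(j+u)(j+u-1)$, so that $(1-\alpha_j)w_j=w_{j-1}$. Multiplying (5.4) by $w_j^2$ and summing yields
$$
w_j^2\|r_j\|^2+\tfrac12\sum_{i\le j}w_i^2\beta_i^2\le Cj^3.
$$
Since $q_\varepsilon(f)\le A\varepsilon$, summing (5.5) in the same way gives $w_j^2q_\varepsilon(r_j)\le C\varepsilon j^3$. By Cauchy–Schwarz, $\ell_j=w_j^{-1}\sum_{i\le j}w_i\beta_i\le C$. This proves the lemma for $j\le n$.

For $j>n$ we have $s_j=r_{j-1}$, and hence
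$$
\|r_j\|^2\le\|r_{j-1}\|^2-\tfrac12\beta_j^2+2\eta_j^2,\qquad
q_\varepsilon(r_j)\le q_\varepsilon(r_{j-1})+A\varepsilon(\beta_j+\alpha_n)^2.\tag{5.6}
$$
There are at most $n$ such steps, and $\eta_j\le2/n$. The first inequality therefore gives $\|r_j\|^2+\sum_{n<i\le j}\beta_i^2\le C/n$. The second then gives $q_\varepsilon(r_j)\le C\varepsilon/n$, and Cauchy–Schwarz bounds $\ell_j$. ∎

**Lemma 5.2.** If all steps are accurate, then $\|r_n\|^2\le Cn^{-1-1/(p+1)}$. If also $k-n\ge n/2$, then $\|r_k\|^2\le Ck^{-1-1/p}$.

*Proof.* Let $j\le n$ be the last index with $\beta_j^2<44\alpha_j^2$, or $j=0$ if there is none. By (5.4), $w_n\|r_n\|\le w_j\|r_j\|$. If $j=0$, the first claim follows.

Otherwise $\|r_j\|_*\le\|s_j\|_*+\beta_j\le C/j$. Take the smallest power of two $\varepsilon\ge j^{-1/(p+1)}$. By (5.2) and Lemma 5.1,
$$
\|r_j\|^2\le C\varepsilon/j+C\varepsilon^{-p}/j^2\le Cj^{-1-1/(p+1)}.
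$$
Thus $w_n^2\|r_n\|^2\le Cn^{3-1/(p+1)}$, which is the first claim.

For $n\le j\le k$ put $E_j=n\|r_j\|^2$, so that $E_j\le C_0$. For $j<k$, (5.3) gives $\beta_{j+1}^2\ge\frac12\|r_j\|_*^2-\eta_{j+1}^2$. By (5.6) and $\varepsilon_*^p=1/n$,
$$
E_{j+1}\le E_j-\tfrac n4\|r_j\|_*^2+10\varepsilon_*^{p+1}.\tag{5.7}
$$
If $E_j\ge4C_0\varepsilon_*$, choose a power of two $\varepsilon\in[E_j/(4C_0),E_j/(2C_0)]$. Then (5.2) and Lemma 5.1 give
$$
n\|r_j\|_*^2\ge\frac{E_j\varepsilon^p}{2A}\ge cE_j^{p+1}.
$$
Hence there are constants $K,c'>0$ such that $E_j\ge K\varepsilon_*$ implies $E_{j+1}\le E_j-c'E_j^{p+1}$.

If some $E_j<K\varepsilon_*$, then (5.7) gives $E_k\le(K+10)\varepsilon_*$. Otherwise $E_{j+1}^{-p}\ge E_j^{-p}+pc'$ at every step, so $E_k\le(pc'n/2)^{-1/p}$. Either case proves the second claim. ∎

*Proof of Theorem 3.2.* By (5.1), all steps of Algorithm 1 are accurate. Apply the two lemmas with $n=k$ or $n=\lceil k/2\rceil$. ∎

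*Proof of Proposition 3.6(2).* Recall that $s_j=(1-\alpha_j)r_{j-1}+\alpha_jf$. Since $g_j$ maximizes the correlation with $r_{j-1}$,
$$
\langle s_j,g_j\rangle\ge-\alpha_j,\qquad\|s_j\|_*\le\langle s_j,g_j\rangle+2\alpha_j.
$$
By (5.1) and (b), $\langle s_j,Q_\varepsilon g_j\rangle\ge\alpha_j\langle Q_\varepsilon f,g_j\rangle\ge-A\varepsilon\alpha_j$. So all steps are accurate. ∎

*Proof of Theorem 3.7.* We use the following form of Talagrand's inequality [18]. Suppose a uniformly bounded class $\mathcal G$ has polynomial uniform covering numbers, and $\mathbf E\phi^2\le v^2$ on $\mathcal G$, with $v\ge1/m$. Then, with probability at least $1-t$,
$$
\sup_{\phi\in\mathcal G}|(\mathbf E_m-\mathbf E)\phi|\le C(v\eta+\eta^2),\qquad\eta^2=\frac{\log(m/t)}m.
$$
Here $\mathbf E_m$ is the sample mean, and $C$ depends on the uniform bound and the covering constants.

Take $n=\lceil k/2\rceil$. The restriction on $k$ gives $\eta\le c_1\sqrt{\varepsilon_*}/k$, where $c_1$ can be made as small as we wish.

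Apply the inequality to the classes $\{\psi g\}$ and $\{\psi Q_\varepsilon g\}$, with $\psi\in S\cup\{Y\}$ and $g\in S$. Since $Q_\varepsilon^2\le Q_\varepsilon$, we have $\mathbf E(\psi Q_\varepsilon g)^2\le M^2A\varepsilon$. There are $O(\log m)$ values of $\varepsilon$. By a union bound, with probability at least $1-t$ the deviations over these classes are at most $C\eta$ and $C\eta\sqrt\varepsilon$, respectively.

On this event, suppose that the first $j-1$ steps are accurate, so that $\ell_{j-1}\le C_0$. If $c_1$ is small enough, the linear functional (3.2) differs from $\langle s_j,\cdot\rangle$ by at most $\alpha_n\sqrt{\varepsilon_*}$ on $S$. On $Q_\varepsilon S$ the difference is at most $\alpha_n\sqrt{\varepsilon_*\varepsilon}\le\alpha_n\varepsilon$.

The functional (3.2) is nonnegative at $Q_\varepsilon g_j$, because $g_j$ maximizes it over $S$ and $P_\varepsilon g_j$ is an average of elements of $S$. Hence step $j$ is accurate. Induction and Lemma 5.2 complete the proof. ∎

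### B. Lower bounds

We identify $\mathbf R^N$ with $L^2$ of a distribution on $N$ points, with orthonormal basis $e_1,\dots,e_N$.

*Proof of Theorem 3.3.* **The problem.** In $\mathbf R^4$, put $v(\psi)=\cos\psi\,e_1+\sin\psi\,e_2$ and
$$
\tau=\frac{k^{-1/p}}{10},\qquad\delta^2=\frac\tau{24k},\qquad\gamma^2=\frac1{4k}.
$$
Let $f=e_1/3$. Let $S$ consist of the following six unit vectors and their negatives:
$$
a_\pm=\sqrt{1-\delta^2}\,v(\pm\tfrac\pi3)+\delta e_4,\qquad
b_\pm=v\big(\pm(\tfrac\pi3+\tau)\big),\qquad
h_\pm=\pm\sqrt{1-\gamma^2}\,e_3-\gamma e_4.
$$
The convex hull of $\pm b_\pm$ is a rectangle. Its half-width in the direction $e_1$ is $\cos(\pi/3+\tau)\ge\max\{0.41,\frac12-\tau\}$. In particular, $f\in B_1$.

Let $\Pi$ be the projection onto $e_4^\perp$. For $\varepsilon\ge k^{-1/p}$, take $P_\varepsilon=(1-2\tau)\Pi$. It maps $a_\pm$ and $b_\pm$ into the rectangle, and $\Pi h_\pm=\pm(h_+-h_-)/2$. Thus $P_\varepsilon S\subset B_1$. Conditions (a) and (b) follow from $2\tau+\gamma^2\le\varepsilon$. Testing against $b_\pm$ and $h_\pm$ gives $\|\Pi r\|^2\le9\|r\|_*^2$, which proves (c).

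For smaller $\varepsilon$, take $P_\varepsilon=I$ and use $\|r\|^2\le(9+\gamma^{-2})\|r\|_*^2\le13k\|r\|_*^2$. So the problem belongs to $\mathcal C(p,13)$.

**An invariant cone.** Let $s'$ be the projection of $s$ onto $\operatorname{span}\{e_1,e_2\}$, and let $Z(s)=-\langle s,e_4\rangle$. Define the convex cone
$$
\mathcal K=\{s:\ s'=\|s'\|v(\psi)\text{ for some }|\psi|\le\pi/6,\ \ \langle s,h_\pm\rangle\ge0\}.
$$
It contains $f$, so re-scaling preserves it. On $\mathcal K$ we have $\langle s,h_+\rangle+\langle s,h_-\rangle=2\gamma Z(s)\ge0$ and
$$
\|s\|_*\ge\max\{\gamma Z(s),\,0.41\|s'\|\}.
$$
The correlations of $s$ with $-h_\pm$, $-a_\pm$ and $-b_\pm$ are at most $0$, $\delta Z(s)$ and $\tau\|s'\|$, respectively. None of these learners is selected when $s\ne0$. By symmetry, we may assume that $\psi\ge0$ and that the selected learner is $a_+$, $b_+$ or $h_+$.

A step along $a_+$ or $b_+$ moves $s'$ toward its orthogonal projection onto the ray through $v(-\pi/6)$ or $v(\tau-\pi/6)$, respectively, without passing it. For $a_+$ this uses $Z(s)\ge0$. Neither step decreases $\langle s,h_\pm\rangle$.

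A step along $h_+$ leaves $s'$ fixed and keeps $\langle s,h_+\rangle\ge0$. It does not decrease $\langle s,h_-\rangle$, because $\langle h_+,h_-\rangle<0$. Therefore all residuals lie in $\mathcal K$.

**Two limits on progress.** A step along $h_\pm$ has size at most $2\gamma Z(s)$. It therefore multiplies $Z$ by at least $1-2\gamma^2$.

If $b_+$ is selected, then
$$
0\ge\langle s,a_+-b_+\rangle\ge(\tau/2-\delta^2)\|s'\|-\delta Z(s).
$$
Here we used $\cos\omega-\cos(\omega+\tau)\ge\tau/2$ for $\omega\in[\pi/6,\pi/3]$. So this step has size at most $\|s'\|\le4\delta Z(s)/\tau$.

**The final error.** Let $L_j$ and $G_j$ be the total coefficients of $a_\pm$ and of $b_\pm$ in $f_j$. Re-scaling multiplies $L$, $G$ and $Z$ by the same factor. A step of size $\beta$ along $a_\pm$ adds $\beta$ to $L$ and $\delta\beta$ to $Z$. Since $(1-2\gamma^2)^k\ge1/2$,
$$
\tfrac12\delta L_j\le Z(r_j)\le\delta L_j\qquad(j\le k).
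$$
The first coordinates of $a_\pm$ and $b_\pm$ lie in $[1/3,1/2]$. Moreover, $\langle f_j,e_1\rangle\le1/3$, because $r_j\in\mathcal K$. Hence $L_j\le1$, and so $G_k\le4k\delta^2/\tau=1/6$.

If $\|r_k\|>1/6$, we are done. Otherwise $(L_k+G_k)/2\ge\langle f_k,e_1\rangle\ge1/6$, which gives $L_k\ge1/6$. Then $\|r_k\|\ge Z(r_k)\ge\delta/12$, as required. ∎

*Proof of Theorem 3.4.* We use two examples. The first treats $u=O(k)$, and the second treats larger $u$ and DDRBoosting.

**First example.** Let $\tau=(k+u)^{-1/(p+1)}$ and $\gamma^2=\tau^p/2$. Put
$$
h_\pm=\pm\sqrt{1-\gamma^2}\,e_2+\gamma e_3,\qquad S=\pm\{e_1,h_+,h_-\},\qquad f=\tfrac12e_1+\tfrac12\tau\gamma e_3.
$$
Take $P_\varepsilon$ to be the projection onto $e_3^\perp$ if $\varepsilon\ge\tau$, and $I$ otherwise. Since $\gamma e_3\in B_1$, this puts the problem in $\mathcal C(p,5)$.

The first step gives $f_1=e_1/2$. Whenever $f_{j-1}=e_1/2$ and $j\le k$,
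$$
\langle s_j,e_1\rangle=\alpha_j/2\ge\tau^{p+1}>|\langle s_j,h_\pm\rangle|.
$$
So $f_j=e_1/2$ again, and $\|r_k\|^2=\frac18(k+u)^{-1-1/(p+1)}$.

**Second example.** Let $\phi=c_1/\sqrt k$, with $c_1$ a small absolute constant. Put
$$
g_\pm=\cos\phi\,e_1\pm\sin\phi\,e_2,\qquad S=\pm\{g_+,g_-,e_3\},\qquad f=\tfrac12e_3+\tfrac14(g_++g_-).
$$
Take $P_\varepsilon$ to be the projection onto $e_2^\perp$ if $\varepsilon\ge\phi^2$, and $I$ otherwise. This puts the problem in $\mathcal C(1,13)\subset\mathcal C(p,13)$.

Both algorithms select $e_3$ first and then, by symmetry, $g_+$. Thus $y_j=\langle f_j,e_2\rangle/\sin\phi$ satisfies $y_2\in[0.4,0.5]$ and
$$
|y_j-y_{j-1}|\le|\alpha_j||y_{j-1}|+|\beta_j|.
$$
It suffices to show that $\Sigma=\sum_{2<j\le k}(|\alpha_j|+|\beta_j|)\le0.1$, since then $\|r_k\|\ge0.3\sin\phi$.

For the parameterized schedule, $\|r_2\|^2\le(\phi^2+\alpha_2^2)/4$. Summing (5.4) and applying Cauchy–Schwarz gives $\Sigma\le C(\sqrt k\,\phi+k/u)$. This is small enough when $u\ge C_1k$, for an absolute constant $C_1$. The first example handles $u<C_1k$.

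For DDRBoosting, $\|r_j\|\le\phi/2$ for $j\ge2$. So $f_j$ has norm bounded below, and its angle with each learner stays away from $0$ and $\pi$. Hence $|\alpha_j|+|\beta_j|\le C\|f_j-f_{j-1}\|$ for $j>2$. By (3.1), $\Sigma\le C\sqrt k\,\phi$. ∎

*Proof of Theorem 3.5.* Suppose that $\|r_k\|^2=O(k^{-1}\log^{-3}k)$. By (3.1) and Cauchy–Schwarz,
$$
\sum_{2^i<j\le2^{i+1}}\|f_j-f_{j-1}\|\le C2^{i/2}\|r_{2^i}\|\le Ci^{-3/2}.
$$
Thus $\sum_j\|f_j-f_{j-1}\|<\infty$.

The target is not a multiple of a learner, $S$ is compact, and $f_j\to f$. Therefore, for large $j$,
$$
\|f_j-f_{j-1}\|=\|\beta_jg_j-\alpha_jf_{j-1}\|\ge c(|\alpha_j|+|\beta_j|).
$$
It follows that $\sum_j(|\alpha_j|+|\beta_j|)<\infty$.

The coefficient of $g_i$ in $f_k$ is $\beta_i\prod_{i<j\le k}(1-\alpha_j)$. It converges as $k\to\infty$ and is bounded in modulus by $C|\beta_i|$. By dominated convergence, $f$ is not diffuse, a contradiction. ∎

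*Proof of Proposition 3.6(1).* Use $g_\pm$ as above, with $\phi^2=1/(16k)$. Let $S=\pm\{g_+,g_-\}$ and $f=\frac34g_++\frac14g_-$. Taking $P_\varepsilon=\langle\cdot,f\rangle f$ for $\varepsilon\ge\phi^2$, and $I$ otherwise, gives membership in $\mathcal C(1,13)$.

The first learner is $g_+$. Each residual is orthogonal to the learner just used, so the two directions alternate. If a residual vanishes, we break the tie in favor of alternation.

Write $r_j=t_jn_\pm$, where $n_\pm=\mp\sin\phi\,e_1+\cos\phi\,e_2$ is normal to the learner just used. Then $t_1=b_1\sin2\phi$ and
$$
t_j=(1-\alpha_j)\cos(2\phi)\,t_{j-1}+\alpha_jb_j\sin2\phi,
$$
where $b_j=-1/4$ for odd $j$ and $b_j=3/4$ for even $j$. Hence
$$
t_k=\sin2\phi\sum_{j\le k}\omega_j(\cos2\phi)^{k-j}b_j,
$$
with $\omega_1=w_1/w_k$ and $\omega_j=2(j+u-1)/w_k$ for $j\ge2$.

These weights sum to one, and the even indices carry total weight $\frac12+O(1/k)$. Also $1-(\cos2\phi)^k\le1/8$. Therefore $t_k\ge\frac18\sin2\phi$ for large $k$. ∎

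### C. Proof of Theorem 4.1

Write $\|\cdot\|_{\mathcal F}$ for the norm defining $\mathcal F$. Constants may depend on $d$ and $J$.

**Assertion 1 for trees.** Let $P_\varepsilon=e^{\varepsilon^2\Delta}$ with Neumann boundary conditions. Let $\Theta$ be Brownian motion with generator $\Delta$, started at $\theta$ and run for time $\varepsilon^2$, with each coordinate absorbed at $0$ and $1$. Then $P_\varepsilon g_{I,\theta}=\mathbf Eg_{I,\Theta}$. Indeed, in one variable both sides have mean $1-2\theta$, and both have twice the Dirichlet heat kernel as their derivative.

Hence $P_\varepsilon S\subset B_1$, and
$$
\langle g_{I,\theta},Q_\varepsilon g_{I,\theta}\rangle=\tfrac12\mathbf E\|g_{I,\theta}-g_{I,\Theta}\|^2\le C\varepsilon.
$$
The same motion changes the measure $\varphi_I\,d\theta$ by at most $C\varepsilon$ in total variation. This is because the absorbed mass is $O(\varepsilon)$ and $\varphi_I$ is Lipschitz. Condition (b) follows.

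The space $H$ is spanned by the cosine products whose frequency $\xi$ has at most $J$ nonzero entries. The centered function $\prod_{i\in I}(\operatorname{sign}(x_i-\theta_i)-1+2\theta_i)$ has $\mathcal L_1$ norm at most $2^J$. Its inner product with $r$ is
$$
\sum_{\operatorname{supp}\xi=I}\hat r(\xi)\prod_{i\in I}\frac{-2\sqrt2\,\sin(\pi\xi_i\theta_i)}{\pi\xi_i}.
$$
Parseval's identity in $\theta$ gives
$$
\sum_\xi\hat r(\xi)^2\prod_{\xi_i\ne0}\xi_i^{-2}\le C\|r\|_*^2.
$$
Since $e^{-\pi^2\varepsilon^2|\xi|^2}\prod_{\xi_i\ne0}\xi_i^2\le C\varepsilon^{-2J}$, condition (c) follows.

**Assertion 1 for networks.** Let $P_\varepsilon=\exp(\varepsilon^{2/\sigma}\Delta)$. Zonal convolutions commute, so $P_\varepsilon g_\theta=\mathbf Eg_\Theta$, where $\Theta$ is spherical Brownian motion at time $\varepsilon^{2/\sigma}$. Condition (a) follows from $\|g_\theta-g_{\theta'}\|^2\le C|\theta-\theta'|^\sigma$. Condition (b) follows from $\|\varphi-P_\varepsilon\varphi\|_{L^1}\le C\varepsilon\|\varphi\|_{W^{\sigma,1}}$.

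The operator $Tr(\theta)=\langle r,g_\theta\rangle$ multiplies spherical harmonics of degree $l$ by a number $b_l$. For $l\ge2$, we have $b_l\ne0$ exactly when $l$ is odd (sign) or even (ReLU), and then $b_l^2\asymp l^{-\sigma p}$ [19, Appendix D]. Therefore
$$
\langle r,P_\varepsilon r\rangle\le\langle r,1\rangle^2+C\varepsilon^{-p}\|Tr\|^2\le C\varepsilon^{-p}\|r\|_*^2.
$$

In all three cases, $S$ is a bounded VC-subgraph class and so has polynomial uniform covering numbers. The sets $P_\varepsilon S$ inherit these bounds by Jensen's inequality, since $P_\varepsilon$ is a Markov operator in $x$.

**Assertion 2.** An absolutely convergent series of trees is a pure jump function on almost every axis-parallel line. If it agrees almost everywhere with a continuous function, that function is constant.

For networks, suppose that $f=a_0+\sum_ia_ig_{\theta_i}$ with $\sum_i|a_i|<\infty$. The measure $\varphi\,d\theta-\sum_ia_i\delta_{\theta_i}$ then annihilates all nonconstant harmonics of the relevant parity. Its part of that parity is thus a multiple of $d\theta$. Separating the atomic and absolutely continuous parts shows that the corresponding part of $\varphi$ is constant. Hence $f$ is affine.

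**Assertions 3 and 4.** For all small $\varepsilon$ we construct a mean-zero function $v$ such that
$$
\|v\|_*\le C,\qquad\|v\|^2\ge c\varepsilon^{-p},\qquad\|v\|_{\mathcal F}\le C\varepsilon^{-p-1}.\tag{5.8}
$$
In addition, there is a fixed $\kappa<1$ such that $|\langle1,g\rangle|\le\kappa$ whenever $g\in S$ and $\langle v,g\rangle\ne0$.

For trees, take $v=\prod_{i\le J}\psi'(x_i)$, where $\psi(x)=\chi(x)\sin(x/\varepsilon)$ and $\chi\ne0$ is smooth and supported in $[1/4,3/4]$. The required properties follow from (4.1) and direct integration, with $\kappa=1/2$.

For networks, let $L=\varepsilon^{-1/\sigma}$. Let $F(\theta)$ be $\sin(L\theta_1)$ for sign neurons, and $\cos(L\theta_1)$ minus its mean for ReLU neurons. Then $\|F\|_{H^a}\le C_aL^a$ for $a\ge0$, and $\|F\|_{H^1}\ge cL$. By interpolation, $\|F\|_{H^a}\asymp L^a$ for $a\ge1$. The function $v=T^{-1}F$, whose density is $\varphi=T^{-2}F$, satisfies (5.8). We take $\kappa=\langle1,g_\theta\rangle$.

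For assertion 3, let $f=\frac12+c_0\varepsilon^{p+1}v$, with $\varepsilon=(k+u)^{-1/(p+1)}$ and $c_0$ small. As in the first example for Theorem 3.4, the constant learner is selected at every step. Thus $f_k=\frac12$ and $\|r_k\|^2\ge c\varepsilon^{p+2}$. Theorem 3.2 gives the matching upper bound.

For assertion 4, let $\beta^{(j)}\in\mathbf R^j$ be the coefficient vector of $f_j$. We have $\|r_j\|^2+|\beta^{(j)}|_2^2\le\|f\|^2$. Indeed, re-scaling preserves this inequality by convexity, and a step of size $\beta_j$ lowers the squared residual by at least $\beta_j^2$. Consequently,
$$
\langle f_k,f\rangle\le\sqrt k\,\|f\|\,\|f\|_*.
$$
Take $f=c_0\varepsilon^{p+1}v$, with $\varepsilon^{-p}=C_1k$ and $C_1$ large. Then $\langle f_k,f\rangle\le\|f\|^2/2$, so $\|r_k\|^2\ge\|f\|^2/4\ge ck^{-1-2/p}$.

**Nonuniform inputs.** Let $J=d$ and let the input density be $\zeta^2$. We first show that multiplication by a smooth function is bounded on $\mathcal L_1$, and that
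$$
\|P_\varepsilon(\zeta g)-\zeta P_\varepsilon g\|_{\mathcal L_1}\le C\varepsilon\qquad(g\in S).\tag{5.9}
$$
In one variable, (4.1) bounds the $\mathcal L_1$ norm by the $BV$ norm. Let $D$ be the Dirichlet heat operator at time $\varepsilon^2$. The function in (5.9) is uniformly $O(\varepsilon)$, and its derivative is
$$
[D(\zeta g')-\zeta Dg']+[D(\zeta'g)-\zeta'g]+\zeta'(g-P_\varepsilon g).
$$
Each term has $L^1$ norm at most $C\varepsilon\|\zeta\|_{C^2}$.

In $d$ variables, extend the smooth factor periodically to a larger cube and expand it in a Fourier series. This writes it as a rapidly convergent sum of tensor products. Applying the one-variable estimates to each factor proves both claims.

Now put $\widetilde P_\varepsilon=(1+C\varepsilon)^{-1}\zeta^{-1}P_\varepsilon\zeta$. This operator is self-adjoint on $L^2(\zeta^2dx)$ and lies between $0$ and $I$. By (5.9), for $C$ large it maps $S$ into $B_1$ and satisfies (a) and (b). Finally,
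$$
\langle r,\widetilde P_\varepsilon r\rangle\le C\varepsilon^{-2d}\max_{g\in S}\langle r,g/\zeta\rangle^2\le C\varepsilon^{-2d}\|r\|_*^2.
$$
The proof of assertion 2 is unchanged. ∎

## VI. Conclusion

We have determined how the shrinkage degree governs $L_2$-RBoosting on smooth problems. Firstly, the parameterized rule is polynomially faster than the data-driven rule, both in the worst case and for individual smooth targets with trees or neurons. Secondly, switching off the re-scaling halfway gives a further polynomial gain. Thirdly, this schedule is minimax optimal on $\mathcal C(p,A)$ among all shrinkage degrees and step-size factors in $[0,1]$, and its rate holds on noisy samples.

One gap remains. For the particular dictionaries of Section IV, we have only located the best exponent over all schedules in the interval $[1+1/p,\,1+2/p]$.
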